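\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.4cm,right=2.4cm,top=2.5cm,bottom=2.4cm]{geometry}

\renewcommand{\hat}{\widehat}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\genQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\Bb}{B_{\mathrm{b}}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[A pathwise proof of a modulated diffusion limit]{A pathwise proof of the diffusion limit for networks of {M}arkov-modulated infinite-server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent We consider a network of infinite-server queues with Poisson arrivals and exponential services, whose rates are modulated by an irreducible finite-state Markov chain. Suppose that the arrival rates are of order $n$, that the chain is sped up by a factor $n^{\alpha}$, and that the rates and the independent initial population converge on the diffusion scale. Jansen, Mandjes, De Turck and Wittevrongel proved that the fluctuations of the queue lengths then converge to a multivariate Ornstein-Uhlenbeck process. We give a short proof of their theorem, under the same assumptions and for every $\alpha>0$. It starts from the Functional Central Limit Theorem for the Poisson process and uses no martingales, no convergence theory for stochastic integrals, and no separate fluid limit. Once the driving Poisson processes are coupled with their Brownian limits, the convergence argument is deterministic, and its core is one Gronwall estimate used twice.
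\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In a Markov-modulated infinite-server queue, the arrival and service rates are functions of a finite-state Markov chain, called the background process. The queue length then has two sources of randomness: the individual arrivals and services, and the time that the background process spends in each state. If the arrivals are sped up by a factor $n$ and the background process by a factor $n^{\alpha}$, these sources cause relative fluctuations of order $n^{-1/2}$ and $n^{-\alpha/2}$. A Functional Central Limit Theorem (FCLT) therefore has three regimes, namely $\alpha<1$, $\alpha=1$, and $\alpha>1$.

For a single queue, such FCLTs are due to Anderson {\it et al.}~\cite{ABMTD} and Blom {\it et al.}~\cite{BDM}; see \cite{SS} for a related counting process. Jansen {\it et al.}~\cite[Th.~4.6]{JMDW} obtained the FCLT for networks. The obstacle in this setting is that the scaled and centered queue length $\hat Q^n$ has a drift of the form $M(J^n)\hat Q^n$, where $J^n$ is the background process and $M(\cdot)$ is a matrix of service rates. A rapidly oscillating coefficient thus multiplies the very process whose convergence is in question.

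The proof in \cite{JMDW} overcomes this in three stages. It establishes a fluid limit, then shows that $\hat Q^n$ is close to a process $\tilde Q^n$ with averaged coefficients, and finally proves joint convergence of the six types of input processes of $\tilde Q^n$. Each stage invokes a theorem of Jansen \cite{Jansen} on stochastic integrals against occupation measures. That theorem requires total variation estimates, and it rests on the Martingale Central Limit Theorem and on the general theory of weak convergence of stochastic integrals. A second route to results of this kind is the multiscale method of Kang {\it et al.}~\cite{KKP}. There one adds to the process a corrector that solves a Poisson equation, identifies the fluid limit and the limiting quadratic variation through compactness of occupation measures, and applies the Martingale Central Limit Theorem to the corrected process.

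The aim of this paper is to prove the theorem of \cite{JMDW}, in full, without this machinery. We rely on two observations.
\begin{itemize}
\item[$\circ$] The background process is itself a network of infinite-server queues, holding a single job. The whole model is therefore driven by finitely many independent Poisson processes, and we may assume that these converge almost surely, after scaling, to Brownian motions. In particular, the candidate limit $X$ can be constructed first, on the same probability space as $\hat Q^n$.
\item[$\circ$] With $M^{\pi}$ the averaged matrix, the difference between the drifts of $\hat Q^n$ and $X$ is
\begin{equation}
\label{eq:idea}
M(J^n)\hat Q^n-M^{\pi}X=M(J^n)\big(\hat Q^n-X\big)+\big(M(J^n)-M^{\pi}\big)X.
\end{equation}
Gronwall's Lemma absorbs the first term, since $M(J^n)$ is bounded. In the second term the oscillations act on one fixed continuous path, so they average out for elementary reasons. No estimate on the variation or the modulus of continuity of $\hat Q^n$ is needed.
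\end{itemize}
No result of \cite{Jansen,JMDW,KKP} enters the proof. In particular, we derive the required FCLT for the background process along the way.

The individual devices are known. Coupling time-changed Poisson processes with Brownian motions goes back to Kurtz \cite{Kurtz}, and was applied to networks without random modulation in \cite{MMR,MP}. Pang {\it et al.}~\cite{PTW} treat the M/M/$\infty$ queue without martingales (Sections 4.2 and 4.3 there), and also explain how a bound on the diffusion scale yields convergence of the time changes (Section 6.1 there). Our computations with the deviation matrix are the usual ones, as in \cite[Sec.~2]{Jansen}. Splitting a drift as in \eqref{eq:idea} is the classical way to prove the averaging principle for differential equations \cite[Ch.~7]{FW}. It is used on the fluid scale in \cite{JMDW}, where it is also mentioned, but not pursued, that a more refined continuous map might handle the modulated drift. Our contribution is to apply the splitting on the diffusion scale, along a path of $X$, and to show that the whole theorem then reduces to the Poisson FCLT.

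Section~\ref{sec:model} expresses the network and the background process in terms of Poisson processes. Section~\ref{sec:result} gives the scaling assumptions and states the diffusion limit, and Section~\ref{sec:proofs} contains the proof.

\section{Model and preliminaries}
\label{sec:model}

We describe the $n$-th system directly. It is the Model~I network of \cite{JMDW}; as explained in \cite[Sec.~2.2]{JMDW}, modulated service requirements can be brought into this form by adding queues. Vectors are columns and $|\cdot|$ is the $\ell^1$ norm. Weak convergence of processes refers to the Skorokhod J$_1$ topology on $[0,\infty)$, and `uoc' means uniformly on compact intervals. We usually suppress the time argument of an integrand.

\subsection{The network}
Fix $\alpha>0$ and an irreducible transition rate matrix $\genQ=(q_{ij})$ on $\{1,\dotsc,d\}$, with invariant distribution $\pi$. The background process $J^n$ is a Markov chain with generator $n^{\alpha}\genQ$ and an arbitrary initial distribution. A real function $g$ on $\{1,\dotsc,d\}$ is identified with a vector in $\mathbb{R}^d$. We write $g^{\pi}=\sum_i\pi_i\,g(i)$, also when $g$ is matrix-valued.

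The queues are indexed by $\cI=\{1,\dotsc,L\}$, and $\cI_k=\cI\setminus\{k\}$. While $J^n=i$, queue $k$ receives external arrivals at rate $\lambda^n_k(i)\ge0$, and each job in queue $k$ moves to queue $l\in\cI_k$ at rate $\mu^n_{kl}(i)\ge0$. Departures from the network are modeled as moves to a queue with zero service rates. Let $Q^n(t)\in\mathbb{Z}^L_{\ge0}$ be the vector of queue lengths.

To treat arrivals and services alike, we let the arrivals come from a fictitious queue $0$ that always holds $n$ jobs:
\[
Q^n_0\equiv n,\qquad \mu^n_{0l}=\lambda^n_l/n .
\]
The set of routes is then $\cR=\{(k,l):0\le k\le L,\ 1\le l\le L,\ k\ne l\}$. Let $e_1,\dotsc,e_L$ be the unit vectors of $\mathbb{R}^L$, and put $e_0=0$. The process $Q^n=(Q^n_1,\dotsc,Q^n_L)^{\tr}$ is defined by
\begin{equation}
\label{eq:Q}
Q^n(t)=Q^n(0)+\sum_{(k,l)\in\cR}(e_l-e_k)\,S^n_{kl}\big(n\tau^n_{kl}(t)\big),
\qquad
\tau^n_{kl}(t)=\int_0^t\mu^n_{kl}(J^n)\,\frac{Q^n_k}{n}\,\dd s,
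\end{equation}
where the $S^n_{kl}$ are unit-rate Poisson processes. These processes, $Q^n(0)$, and $J^n$ are mutually independent. This is \cite[Eq.~(5)]{JMDW} in vector form. The equation is solved uniquely from one jump to the next, and there is no explosion because only external arrivals increase the total number of jobs.

\subsection{The background process as a network with one job}
Let $u_1,\dotsc,u_d$ be the unit vectors of $\mathbb{R}^d$, and let $K^n(t)=u_{J^n(t)}$, so that $g(J^n)=g^{\tr}K^n$. By the standard time-change construction of a Markov chain \cite[Sec.~6.4]{EK}, we may take $K^n$ to be the solution of
\begin{equation}
\label{eq:K}
K^n(t)=K^n(0)+\sum_{i\ne j}(u_j-u_i)\,N^n_{ij}\big(n^{\alpha}\sigma^n_{ij}(t)\big),
\qquad
\sigma^n_{ij}(t)=q_{ij}\int_0^tK^n_i\,\dd s,
\end{equation}
with further independent unit-rate Poisson processes $N^n_{ij}$. We refer to $\tau^n_{kl}$ and $\sigma^n_{ij}$ as \emph{clocks}.

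With $\mathbf{1}$ the all-ones vector, the deviation matrix of $\genQ$ is $D=\int_0^{\infty}(e^{s\genQ}-\mathbf{1}\pi^{\tr})\,\dd s$. Multiplying under the integral sign gives
\begin{equation}
\label{eq:D}
\genQ D=\mathbf{1}\pi^{\tr}-I,\qquad \pi^{\tr}D=0 .
\end{equation}
We set $\Sigma=\diag(\pi)D+D^{\tr}\diag(\pi)$.

\section{Convergence result: the diffusion limit}
\label{sec:result}

Let $\beta=\max\{1/2,1-\alpha/2\}$. The fluctuations of $Q^n/n$ will be magnified by the factor
\[
c_n=n^{1-\beta}=\min\{n^{1/2},n^{\alpha/2}\},
\]
which satisfies
\begin{equation}
\label{eq:c}
c_n\to\infty,\qquad c_nn^{-1/2}\to\ind{\alpha\ge1},\qquad c_nn^{-\alpha/2}\to\ind{\alpha\le1}.
\end{equation}
The conditions below are those of \cite[Assumption~4.3]{JMDW}.

\begin{assumption}
\label{as}
There are vectors $\rho(0)\in\mathbb{R}^L$ and $\lambda_k,\hat\lambda_k,\mu_{kl},\hat\mu_{kl}\in\mathbb{R}^d$, and a random vector $X(0)$, such that, as $n\to\infty$,
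\begin{itemize}
\item[$\circ$] $c_n\big(Q^n(0)/n-\rho(0)\big)\to X(0)$ in distribution;
\item[$\circ$] $c_n\big(\lambda^n_k/n-\lambda_k\big)\to\hat\lambda_k$ for $k\in\cI$;
\item[$\circ$] $c_n\big(\mu^n_{kl}-\mu_{kl}\big)\to\hat\mu_{kl}$ for $k\in\cI$ and $l\in\cI_k$.
\end{itemize}
\end{assumption}

Define the $L\times L$ matrices $M(i)$ by $M(i)x=\sum_{k\in\cI}\sum_{l\in\cI_k}(e_l-e_k)\mu_{kl}(i)x_k$. For a c\`adl\`ag path $y$, the linear equation $x(t)=y(t)+\int_0^tM^{\pi}x\,\dd s$ has exactly one solution, namely
\begin{equation}
\label{eq:H}
H(y)(t)=y(t)+\int_0^tM^{\pi}e^{(t-s)M^{\pi}}y(s)\,\dd s .
\end{equation}
We center the queue lengths by the solution $\rho$ of $\rho'=\sum_{k\in\cI}\lambda^{\pi}_ke_k+M^{\pi}\rho$ that starts at $\rho(0)$. This function is smooth. It is also nonnegative, because $\rho(0)$, the $\lambda_k^{\pi}$, and the off-diagonal entries of $M^{\pi}$ are. The process to be studied is
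\[
\hat Q^n=c_n\big(Q^n/n-\rho\big).
\]
The theorem also covers a version $\tilde Q^n$ with averaged drift. As in \cite[Eqs.~(14) and~(17)]{JMDW}, the input process $\hat X^n$ and the process $\tilde Q^n$ are determined by
\begin{equation}
\label{eq:tilde}
\begin{split}
\hat Q^n(t)&=\hat Q^n(0)+\hat X^n(t)+\int_0^tM(J^n)\hat Q^n\,\dd s,\\
\tilde Q^n(t)&=\hat Q^n(0)+\hat X^n(t)+\int_0^tM^{\pi}\tilde Q^n\,\dd s .
\end{split}
\end{equation}
Neither $\hat X^n$ nor $\tilde Q^n$ plays a role in our proof of the convergence of $\hat Q^n$.

\begin{theorem}[{\cite[Th.~4.6]{JMDW}}]
\label{thm}
Let $\alpha>0$ and suppose that Assumption~\ref{as} holds. Then $\hat Q^n$ and $\tilde Q^n$ have the same weak limit $X$, which is the unique solution of
\begin{equation}
\label{eq:limit}
\begin{split}
X_k(t)={}&X_k(0)+\int_0^t\Big(\hat\lambda^{\pi}_k+\sum_{l\in\cI_k}\big(\hat\mu^{\pi}_{lk}\rho_l-\hat\mu^{\pi}_{kl}\rho_k\big)+\sum_{l\in\cI_k}\big(\mu^{\pi}_{lk}X_l-\mu^{\pi}_{kl}X_k\big)\Big)\,\dd s\\
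&+\ind{\alpha\le1}\int_0^t\Big(\lambda_k+\sum_{l\in\cI_k}\big(\mu_{lk}\rho_l-\mu_{kl}\rho_k\big)\Big)^{\tr}\dd\Bb\\
&+\ind{\alpha\ge1}\int_0^t\Big(\sqrt{\lambda^{\pi}_k}\,\dd B_{0k}+\sum_{l\in\cI_k}\Big(\sqrt{\mu^{\pi}_{lk}\rho_l}\,\dd B_{lk}-\sqrt{\mu^{\pi}_{kl}\rho_k}\,\dd B_{kl}\Big)\Big),\qquad k\in\cI .
\end{split}
\end{equation}
In this equation the $B_{kl}$, $(k,l)\in\cR$, are standard Brownian motions, and $\Bb$ is a driftless $d$-dimensional Brownian motion with covariance matrix $\Sigma$. These processes and $X(0)$ are mutually independent.
\end{theorem}

Equation \eqref{eq:limit} has the form $X=Y+\int_0^{\cdot}M^{\pi}X\,\dd s$ for a given continuous process $Y$. Existence and uniqueness thus follow from \eqref{eq:H}, and it is the convergence that requires proof.

\section{Proofs and auxiliary results}
\label{sec:proofs}

We first couple the Poisson processes with their limits, then treat the background process, and finally treat the network. The last two parts follow the same pattern. Bounded clocks produce bounded noise, bounded noise forces the clocks to converge, and convergent clocks produce convergent noise.

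\subsection{Coupling the Poisson processes}
\label{sec:coupling}
We use three textbook results.
\begin{itemize}
\item[$\circ$] \emph{Poisson FCLT} \cite[Th.~4.2]{PTW}. If $N$ is a unit-rate Poisson process and $a_n\to\infty$, then the process $a_n^{-1/2}(N(a_nt)-a_nt)$ converges weakly to a standard Brownian motion. (Noninteger $a_n$ are covered because $a_n/\lceil a_n\rceil\to1$.)
\item[$\circ$] \emph{Skorokhod's Representation Theorem} \cite[Th.~3.1.8]{EK}. If $Z^n$ converges weakly to $Z$ in a separable metric space, then there are copies of $Z^n$ and $Z$ on one probability space such that $Z^n\to Z$ almost surely.
\item[$\circ$] \emph{Gronwall's Lemma} \cite[Th.~A.5.1]{EK}. If $a,C\ge0$ and a bounded measurable function $g\ge0$ satisfies $g(t)\le a+C\int_0^tg\,\dd s$ on $[0,T]$, then $g\le ae^{CT}$ on $[0,T]$.
\end{itemize}
Recall also that J$_1$ convergence to a continuous path is the same as uoc convergence. Define
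\[
V^n_{ij}(t)=n^{\alpha/2}\big(n^{-\alpha}N^n_{ij}(n^{\alpha}t)-t\big),
\qquad
W^n_{kl}(t)=c_n\big(n^{-1}S^n_{kl}(nt)-t\big).
\]
Apply Skorokhod's theorem separately to $\hat Q^n(0)$, to each $V^n_{ij}$, and to each $W^n_{kl}$. Take the product of the resulting probability spaces, with one more factor carrying the initial states $J^n(0)$. On this space we undo the scalings, and construct $J^n$ and $Q^n$ from \eqref{eq:K} and \eqref{eq:Q}. For every $n$ the law of $(J^n,Q^n)$ is unchanged, but now, almost surely,
\begin{equation}
\label{eq:coupling}
\hat Q^n(0)\to X(0),\qquad V^n_{ij}\to V_{ij}\ \text{ uoc},\qquad W^n_{kl}\to W_{kl}\ \text{ uoc}.
\end{equation}
The limits are mutually independent. Each $V_{ij}$ is a standard Brownian motion, and by \eqref{eq:c} each $W_{kl}$ is $\ind{\alpha\ge1}$ times a standard Brownian motion.

From now on we fix a horizon $T$ and a sample point at which \eqref{eq:coupling} holds with continuous limits. We write $\|\cdot\|$ for the supremum norm on $[0,T]$. Limits of paths and the symbols $O(\cdot)$ and $o(\cdot)$ refer to this norm as $n\to\infty$, with constants that may depend on $T$ and on the sample point.

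Suppose that $w^n\to w$ uoc with $w$ continuous, and that $\tau^n,\tau\colon[0,T]\to[0,\infty)$ are continuous. Since $w$ is bounded and uniformly continuous on compact intervals,
\begin{align}
\tau^n=O(1)\quad&\Longrightarrow\quad w^n\circ\tau^n=O(1),\label{eq:bounded}\\
\tau^n\to\tau\quad&\Longrightarrow\quad w^n\circ\tau^n\to w\circ\tau.\label{eq:convergent}
\end{align}

\subsection{The state occupation measure}
Define
\[
G^n(t)=\int_0^t(K^n-\pi)\,\dd s,
\qquad
\Bb(t)=D^{\tr}\sum_{i\ne j}(u_j-u_i)\,V_{ij}(\pi_iq_{ij}t).
\]
For continuously differentiable $f$ we use the pathwise formula $\int_0^tf\,\dd\Bb=f(t)\Bb(t)-\int_0^tf'\Bb\,\dd s$, which agrees with the It\^o integral when $f$ is deterministic.

\begin{lemma}
\label{lem}
The process $\Bb$ is a Brownian motion with covariance matrix $\Sigma$. Moreover, at the fixed sample point,
\begin{itemize}
\item[(i)] $n^{\alpha/2}\int_0^{\cdot}f\,(K^n-\pi)\,\dd s\to\int_0^{\cdot}f\,\dd\Bb$ for every continuously differentiable $f\colon[0,T]\to\mathbb{R}$;
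\item[(ii)] $\int_0^{\cdot}f\,(K^n-\pi)\,\dd s\to0$ for every continuous $f\colon[0,T]\to\mathbb{R}$.
\end{itemize}
\end{lemma}

\begin{proof}
Because $\genQ\mathbf{1}=0$ and $\pi^{\tr}\genQ=0$, we have
\[
\sum_{i\ne j}\pi_iq_{ij}(u_j-u_i)(u_j-u_i)^{\tr}=-\diag(\pi)\genQ-\genQ^{\tr}\diag(\pi).
\]
The covariance matrix of the Brownian motion $\Bb$ is obtained by multiplying this by $D^{\tr}$ on the left and by $D$ on the right. It equals $\Sigma$, since $-D^{\tr}\diag(\pi)\genQ D=D^{\tr}\diag(\pi)$ by \eqref{eq:D}.

Next, $\sum_{i\ne j}(u_j-u_i)q_{ij}K^n_i=\genQ^{\tr}K^n$, and $D^{\tr}\genQ^{\tr}K^n=\pi-K^n$ by \eqref{eq:D}. Inserting $N^n_{ij}(n^{\alpha}t)=n^{\alpha}t+n^{\alpha/2}V^n_{ij}(t)$ into \eqref{eq:K} and multiplying by $n^{-\alpha/2}D^{\tr}$ therefore gives
\begin{equation}
\label{eq:G}
n^{\alpha/2}G^n=D^{\tr}\sum_{i\ne j}(u_j-u_i)\,V^n_{ij}\circ\sigma^n_{ij}-n^{-\alpha/2}D^{\tr}\big(K^n-K^n(0)\big).
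\end{equation}
As $\|\sigma^n_{ij}\|\le q_{ij}T$, the right-hand side is $O(1)$ by \eqref{eq:bounded}. Hence $G^n\to0$, and so $\sigma^n_{ij}(t)=q_{ij}(\pi_it+G^n_i(t))\to\pi_iq_{ij}t$ uniformly on $[0,T]$. Now \eqref{eq:convergent} and \eqref{eq:G} yield $n^{\alpha/2}G^n\to\Bb$.

For continuously differentiable $f$, both (i) and (ii) follow from
\[
\int_0^tf\,(K^n-\pi)\,\dd s=f(t)G^n(t)-\int_0^tf'G^n\,\dd s .
\]
Replacing $f$ by $g$ changes the integral in (ii) by at most $2T\|f-g\|$, so (ii) extends to continuous $f$ by uniform approximation.
\end{proof}

The sample point was fixed before $f$ was chosen. We may therefore apply (ii) to a path of any continuous process, whatever its dependence on $J^n$.

\subsection{Proof of the diffusion limit}
We extend the notation to queue $0$ by setting $\mu_{0l}=\lambda_l$, $\hat\mu_{0l}=\hat\lambda_l$, $\rho_0\equiv1$, and $\hat Q^n_0\equiv X_0\equiv0$. Then $c_n(\mu^n_{kl}-\mu_{kl})\to\hat\mu_{kl}$, and hence $\mu^n_{kl}\to\mu_{kl}$, for every $(k,l)\in\cR$. With $\tau_{kl}(t)=\mu^{\pi}_{kl}\int_0^t\rho_k\,\dd s$, the equation for $\rho$ reads $\rho=\rho(0)+\sum_{\cR}(e_l-e_k)\tau_{kl}$. Combining it with \eqref{eq:Q}, we find
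\begin{equation}
\label{eq:Qhat}
\hat Q^n=\hat Q^n(0)+\sum_{(k,l)\in\cR}(e_l-e_k)\Big(W^n_{kl}\circ\tau^n_{kl}+c_n\big(\tau^n_{kl}-\tau_{kl}\big)\Big).
\end{equation}
Let $X$ be the continuous solution, provided by \eqref{eq:H}, of the linear equation
\begin{equation}
\label{eq:X}
X=X(0)+\sum_{(k,l)\in\cR}(e_l-e_k)\big(W_{kl}\circ\tau_{kl}+\theta_{kl}\big),
\end{equation}
where
\[
\theta_{kl}(t)=\mu^{\pi}_{kl}\int_0^tX_k\,\dd s+\hat\mu^{\pi}_{kl}\int_0^t\rho_k\,\dd s+\ind{\alpha\le1}\,\mu_{kl}^{\tr}\int_0^t\rho_k\,\dd\Bb .
\]
This is \eqref{eq:limit} with $W_{kl}\circ\tau_{kl}$ in place of $\ind{\alpha\ge1}\int_0^{\cdot}\sqrt{\mu^{\pi}_{kl}\rho_k}\,\dd B_{kl}$. Both of these processes are continuous, centered, and Gaussian, with covariance $\ind{\alpha\ge1}\tau_{kl}(s\wedge t)$. Since $X(0)$, $\Bb$, and the $W_{kl}$ are independent, $X$ has the law specified in Theorem~\ref{thm}. It is thus enough to show that $\hat Q^n\to X$ and $\tilde Q^n\to X$ at the fixed sample point, for every $T$. Write $E^n=\hat Q^n-X$, and $E^n_0\equiv0$.

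\medskip
\emph{Step 1: expanding the clocks.}
Substitute $Q^n_k/n=\rho_k+(X_k+E^n_k)/c_n$ into the definition of $\tau^n_{kl}$. This gives the identity
\begin{align*}
c_n\big(\tau^n_{kl}-\tau_{kl}\big)(t)
={}&\int_0^t\mu^n_{kl}(J^n)E^n_k\,\dd s+(\mu^n_{kl})^{\tr}\int_0^tX_kK^n\,\dd s\\
&+c_n(\mu^n_{kl}-\mu_{kl})^{\tr}\pi\int_0^t\rho_k\,\dd s+c_n(\mu^n_{kl})^{\tr}\int_0^t\rho_k\,(K^n-\pi)\,\dd s .
\end{align*}
The last three terms converge to the three terms of $\theta_{kl}$. The first does so by Lemma~\ref{lem}(ii), the second by Assumption~\ref{as}, and the third by Lemma~\ref{lem}(i) and \eqref{eq:c}. Consequently,
\begin{equation}
\label{eq:clock}
c_n\big(\tau^n_{kl}-\tau_{kl}\big)=\int_0^{\cdot}\mu^n_{kl}(J^n)E^n_k\,\dd s+\theta_{kl}+o(1).
\end{equation}

\medskip
\emph{Step 2: the Gronwall estimate.}
Let $\delta_n=\sum_{\cR}\|W^n_{kl}\circ\tau^n_{kl}-W_{kl}\circ\tau_{kl}\|$. Subtract \eqref{eq:X} from \eqref{eq:Qhat} and use \eqref{eq:clock}. The rates $\mu^n_{kl}(i)$ are bounded, so there is a constant $C$ such that $|E^n(t)|\le2\delta_n+o(1)+C\int_0^t|E^n|\,\dd s$ on $[0,T]$. By Gronwall's Lemma,
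\begin{equation}
\label{eq:gronwall}
\|E^n\|\le\big(2\delta_n+o(1)\big)e^{CT}.
\end{equation}

\medskip
\emph{Step 3: using the estimate twice.}
The arrival clocks $\tau^n_{0l}$ are $O(1)$, because their rates are bounded. By \eqref{eq:bounded}, so are the scaled arrival counts $n^{-1}S^n_{0l}(n\tau^n_{0l})=\tau^n_{0l}+c_n^{-1}W^n_{0l}\circ\tau^n_{0l}$. The total number of jobs equals $|Q^n(0)|$ plus the number of arrivals. Hence $Q^n/n=O(1)$, and all clocks $\tau^n_{kl}$ are $O(1)$.

By \eqref{eq:bounded} we get $\delta_n=O(1)$, so $E^n=O(1)$ by \eqref{eq:gronwall}. Then \eqref{eq:clock} shows that $\tau^n_{kl}-\tau_{kl}=O(1/c_n)$, which tends to zero. By \eqref{eq:convergent} we now get $\delta_n\to0$, and a second application of \eqref{eq:gronwall} gives $E^n\to0$. This proves that $\hat Q^n\to X$.

\medskip
\emph{Step 4: the averaged process.}
Subtracting the two equations in \eqref{eq:tilde}, we see that $\hat Q^n-\tilde Q^n=H(R^n)$, where
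\[
R^n=\int_0^{\cdot}\big(M(J^n)-M^{\pi}\big)\hat Q^n\,\dd s=\sum_{i=1}^dM(i)\int_0^{\cdot}(K^n_i-\pi_i)X\,\dd s+O\big(\|E^n\|\big).
\]
Lemma~\ref{lem}(ii) and Step~3 give $R^n\to0$. By \eqref{eq:H} we then have $H(R^n)\to0$, so $\tilde Q^n\to X$ as well. Theorem~\ref{thm} is proved. \qed

\begin{remark}
The fluid limit \cite[Lem.~3.2]{JMDW} is a by-product of this proof. It assumes only that $Q^n(0)/n\to\rho(0)$ in probability, $\lambda^n_k/n\to\lambda_k$, and $\mu^n_{kl}\to\mu_{kl}$. In that situation, replace $c_n$ by a sequence that tends to infinity so slowly that the limits in Assumption~\ref{as} and the last two limits in \eqref{eq:c} are all zero. The argument applies with both indicators replaced by $0$, and gives $X\equiv0$. Hence $Q^n/n\to\rho$ uoc in probability. \hfill$\Diamond$
\end{remark}

\end{document}
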